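# Which constrained Markov decision processes admit a Fisher non-degenerate policy class with small transfer error?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted constrained Markov decision processes (CMDPs) under relaxed Fisher non-degeneracy and bounded transfer error. From these two hypotheses Ni and Kamgarpour derive global optimality of a log-barrier policy gradient method. Because that method explores safely, the hypotheses are imposed only on the safe set. We ask for which CMDPs *some* policy class satisfies them there, even a class designed with full knowledge of the model.

For a finite CMDP, with the error measured under an optimal policy of maximal support, zero transfer error is attainable if and only if no safe policy reaches the relative boundary of the polytope of value vectors. Otherwise the root transfer error is at least $e^{-O(\kappa)}$, where $\kappa$ is the squared score bound divided by the Fisher constant. It is $\Omega(1/\kappa)$ when the optimum is unique. Both rates are attained, the first with the exact constant in the exponent. If all constraints are active, the error has a floor independent of $\kappa$, and the initial policy already meets the log-barrier optimality guarantee.

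## 1 Introduction

A CMDP asks for a policy that maximizes one expected return while keeping several others nonnegative (Altman, 1999). When learning takes place on a physical system, every policy used along the way should satisfy the constraints. This requirement is called *safe exploration*.

For general policy parameterizations, global guarantees for policy gradient methods usually rest on two hypotheses. Fisher non-degeneracy bounds the Fisher matrix from below by a constant $\mu_F$. Bounded transfer error says that the score functions fit the advantage to within $\varepsilon_{bias}$ (Agarwal et al., 2021). The pair is used for unconstrained problems (Liu et al., 2020; Ding et al., 2022; Fatkhullin et al., 2023) and for CMDPs (Mondal and Aggarwal, 2024). In the resulting bounds, $\mu_F$ is read as a constant and $\varepsilon_{bias}$ as small.

Naskar et al. (2026) recently proved that this reading fails when the hypotheses hold on all of $\mathbb R^d$. A bounded objective has almost stationary points near its infimum, so every policy in the class is already optimal up to the error term.

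Safe exploration appears to avoid this obstruction. Ni and Kamgarpour (2025) analyze the log-barrier method LB-SGD of Usmanova et al. (2024), an approach that Chen et al. (2026) later carried over to preference feedback. Ni and Kamgarpour impose the hypotheses only at safe parameters, and bound only the nonzero eigenvalues of the Fisher matrix. The conclusion of Naskar et al. is false in this setting. For example, take one state and two actions, reward the first action, and constrain its probability to $[1/4,3/4]$. The logistic parameterization has $\varepsilon_{bias}=0$ and $\mu_F=3/16$ on the safe set, yet safe policies earn different rewards.

Constraints give a second reason for hope. Softmax classes lose non-degeneracy near deterministic policies (Ding et al., 2022; Ni and Kamgarpour, 2025), whereas active constraints typically make the optimal policy randomize.

Ni and Kamgarpour examine which policy classes satisfy each hypothesis separately. We fix the CMDP instead, and ask how small the transfer error can be over *all* classes with a given Fisher constant. Table 1 summarizes the answer.

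**Table 1.** Lower bounds on $\beta=\sqrt{\varepsilon_{bias}}/(1-\gamma)$ that hold for every parameterization. Here $\kappa=M_g^2/\mu_F$, and $M_g$ bounds the score. The other symbols are defined in Sections 2–4.

| CMDP | Lower bound on $\beta$ | Remark |
|---|---|---|
| All constraints active | The Slater margin $\nu_s$ | Holds for every $\kappa$ |
| Finite, unique optimum, not enclosed | $\Omega(1/\kappa)$ | Attained |
| Nonzero Lagrangian gap, $D<\infty$ | $\Omega(e^{-\tau^2D\kappa})$ | Exponent is sharp |
| Finite and enclosed | $0$ | Attained with $m+1$ parameters |

### 1.1 Contributions

- We characterize the finite CMDPs for which the hypotheses can hold with zero error (Theorem 4.6). We call them *enclosed*. They are exceptional: with one constraint, all policies must have the same reward and the same utility.
- We prove two trade-offs between $\mu_F$ and $\varepsilon_{bias}$, and show that both are sharp (Theorems 4.2 and 4.3, Proposition 5.1). They also cover unconstrained MDPs with the hypotheses imposed only on a superlevel set, where the argument of Naskar et al. does not apply.
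- We show that the randomization caused by active constraints creates an error floor of its own. If all constraints are active, the optimality guarantee of LB-SGD holds before the first step (Theorem 4.1).

These results concern the hypotheses of the optimality guarantee. They do not affect the safety guarantee of LB-SGD, which uses neither hypothesis, and they are not lower bounds on its actual performance.

### 1.2 Notations

We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean norm, and $F^\dagger$ for the pseudoinverse. The relative interior and affine hull of a convex set are $\operatorname{ri}$ and $\operatorname{aff}$. For a function $W$ of the state, $PW(s,a)=\mathbb E_{s'\sim P(\cdot|s,a)}W(s')$.

## 2 Problem formulation

Consider a CMDP $(\mathcal S,\mathcal A,P,\rho,\{r_i\}_{i=0}^m,\gamma)$ with $m\ge1$, reward $r_0\in[0,1]$ and utilities $r_i\in[-1,1]$. Put $H=1/(1-\gamma)$. A stationary policy $\pi$ has a normalized discounted state-action occupancy measure $d^\pi$, advantage functions $A_i^\pi$, and a value vector
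$$V^\pi=(V^\pi_0,\dots,V^\pi_m),\qquad V_i^\pi=H\,\mathbb E_{d^\pi}r_i .$$
For $c\in\mathbb R^{m+1}$ we write $r_c=\sum_ic_ir_i$, and define $V_c$ and $A_c$ likewise.

A policy or value vector is *safe* if $V_i\ge0$ for all $i\in[m]$. We fix a safe policy $\pi^*$ maximizing $V_0$, with occupancy measure $d^*$ and value vector $V^*$.

The CMDP is *finite* if $\mathcal S$ and $\mathcal A$ are finite. In that case we discard unreachable states, so that $d^\pi>0$ whenever $\pi>0$. The occupancy measures then form a polytope of dimension $|\mathcal S|(|\mathcal A|-1)$, and $\mathcal V=\{V^\pi\}$ is a polytope as well.

A *parameterization* is a family of positive action densities $\pi_\theta(a|s)$, $\theta\in\mathbb R^d$, twice continuously differentiable in $\theta$. Its score and Fisher matrix are
$$\psi_\theta=\nabla_\theta\log\pi_\theta,\qquad F^\theta=\mathbb E_{d^\theta}[\psi_\theta\psi_\theta^\top].$$
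Let $\Theta$ be the set of safe parameters, and let $\Theta^\circ=\{\theta:\min_{i\in[m]}V_i^\theta>0\}$. The residual of the compatible fit is
$$R_i^\theta=A_i^\theta-(1-\gamma)\,\psi_\theta^\top(F^\theta)^\dagger\nabla V_i^\theta .$$

Ni and Kamgarpour (2025) make the following assumptions, with constants uniform over $\theta\in\Theta$.

- **A1 (Bounded score).** $\|\psi_\theta\|\le M_g$ and $\|\nabla\psi_\theta\|\le M_h$.
- **A2 (Slater).** The starting point satisfies $V_i^{\theta_0}\ge\nu_s>0$ for all $i\in[m]$.
- **A3 (Extended MFCQ).** There are $\nu_{emf}\in(0,\nu_s]$, $\ell>0$ and unit vectors $s_\theta$ such that $\langle s_\theta,\nabla V_i^\theta\rangle>\ell$ for every $i\in[m]$ with $0<V_i^\theta\le\nu_{emf}$.
- **A4 (Relaxed Fisher non-degeneracy).** Every nonzero eigenvalue of $F^\theta$ is at least $\mu_F>0$.
- **A5 (Bounded transfer error).** $\mathbb E_{d^*}[(R_i^\theta)^2]\le\varepsilon_{bias}$ for $i=0,\dots,m$.

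Set
$$\beta=H\sqrt{\varepsilon_{bias}},\qquad \kappa=M_g^2/\mu_F,\qquad L=M_gH^2 .$$
We take $\kappa\ge1$ and $\ell\le L$, which is automatic unless A4 or A3 holds vacuously. Our question is how small $\beta$ can be for a given CMDP, starting policy and $\kappa$.

We use the performance difference lemma (Kakade and Langford, 2002) and the policy gradient theorem (Sutton et al., 1999):
$$V_i^\pi-V_i^\theta=H\,\mathbb E_{d^\pi}A_i^\theta,\qquad \nabla V_i^\theta=H\,\mathbb E_{d^\theta}[A_i^\theta\psi_\theta].$$
The values are continuous in $\theta$ by Scheffé's lemma, so $\Theta^\circ$ is open. Under A1, the maps $\nabla V_i^\theta$, $F^\theta$ and $\mathbb E_{d^\pi}\psi_\theta$ are continuous on $\Theta^\circ$ by dominated convergence, and $\|\nabla V_i^\theta\|\le L$ there.

## 3 Imitation flow approach

We show that the assumptions supply a short safe path toward the optimal values. We then show that a bounded score forbids such a path from being too short.

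### 3.1 Moving all values at once

For a policy $\pi$, define
$$u_\pi(\theta)=(F^\theta)^\dagger\,\mathbb E_{d^\pi}\psi_\theta,\qquad u=u_{\pi^*}.$$
This is the natural gradient for imitating $\pi$ by maximum likelihood. It serves only as a proof device. By A1 and A4, $\|u_\pi\|\le M_g/\mu_F$. Averaging the residual under $d^\pi$ and using the performance difference lemma gives
$$\langle\nabla V_i^\theta,u_\pi(\theta)\rangle=V_i^\pi-V_i^\theta-H\,\mathbb E_{d^\pi}R_i^\theta. \tag{1}$$
Hence A5 implies
$$\big|\langle\nabla V_i^\theta,u(\theta)\rangle-(V_i^*-V_i^\theta)\big|\le\beta,\qquad i=0,\dots,m. \tag{2}$$

The gradient domination lemmas of Ding et al. (2022) and Ni and Kamgarpour (2025) use one side of (2). We use both sides, together with the fact that a single direction serves every $i$.

Let $D$ be an upper bound on $\mathbb E_{d^*}\log(\pi_\theta/\pi_{\theta_0})$ over $\Theta$. This is the decrease of the Kullback–Leibler potential of Agarwal et al. (2021). With finitely many actions one can take $D=\log(1/\inf\pi_{\theta_0})$, which is $\log|\mathcal A|$ for a uniform start.

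**Lemma 3.1.** *Let A1, A2, A4 and A5 hold, with $\beta<\nu_s$. The equation $\dot\theta_t=u(\theta_t)$ has a solution that starts at $\theta_0$ and stays in $\Theta^\circ$ for $0\le t<\log(\nu_s/\beta)$. It satisfies*
$$\big\|V^{\theta_t}-V^*-e^{-t}(V^{\theta_0}-V^*)\big\|_\infty\le\beta,\qquad \sup_{s,a}\Big|\log\frac{\pi_{\theta_t}(a|s)}{\pi_{\theta_0}(a|s)}\Big|\le\sqrt{\kappa Dt}.$$

The proof is in Appendix A.1. The values approach $V^*$ at rate $e^{-t}$, while log-probabilities change only by order $\sqrt t$.

### 3.2 Bounding the decay of the gap

**Definition 3.2.** A *gap* is a function $G(\pi)=V_c^*-V_c^\pi$ with $\|c\|_1=1$ such that $G_0:=G(\pi_{\theta_0})>0$ and $G(\pi)=H\,\mathbb E_{d^\pi}\Delta$ for all $\pi$, for some function $0\le\Delta\le2H$.

If $\mathcal S$ is countable and $\pi^*$ maximizes $V_c$ over all policies, the representation holds with $\Delta=W-r_c-\gamma PW$, where $W$ is the optimal value function for $r_c$. The main example is $c\propto(1,\lambda)$, where $\lambda$ is an optimal Lagrange multiplier. This *Lagrangian gap* is a gap unless the starting policy itself maximizes the Lagrangian.

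**Lemma 3.3.** *Let $G$ be a gap, and let $\pi,\pi'$ be positive policies with $|\log(\pi'/\pi)|\le x$ and $G(\pi)>0$. Then*
$$G(\pi')\ge e^{-\tau x}G(\pi) \tag{3}$$
*holds with $\tau=H\big(2+\log(2H^2/G(\pi))\big)$. In a finite CMDP it also holds with $\tau=2|\mathcal S|-1$.*

The proof is in Appendix A.2. Along the flow, a gap is at least $e^{-O(\sqrt t)}G_0$ and at most $e^{-t}G_0+\beta$. These bounds are compatible only if $\beta$ is large enough. The next section makes this precise.

## 4 Technical analysis of the transfer error

Section 4.1 gives floors that do not depend on $\mu_F$. Section 4.2 gives the trade-offs with $\mu_F$, and Section 4.3 gives the classification. Theorems 4.1 and 4.2 allow infinite state and action spaces.

### 4.1 Active constraints

Define
$$\sigma_*^2=\inf_{c}\ \inf_{W}\ \mathbb E_{d^*}\big[(r_c+\gamma PW-W)^2\big],$$
where $c$ ranges over probability vectors on $[m]$, with $c_0=0$, and $W$ ranges over bounded functions. This number depends only on the CMDP and $\pi^*$. With one state and one constraint, it is the variance of the utility under $\pi^*$.

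**Theorem 4.1.** *Let A1, A2, A4 and A5 hold. Then:*

1. *$\varepsilon_{bias}\ge\sigma_*^2$.*
2. *$\beta\ge\min_{i\in[m]}(V_i^\theta-V_i^*)$ for every $\theta$.*
3. *If A3 also holds, every $\theta\in\Theta^\circ$ satisfies*
$$V_0^*-V_0^\theta\le\beta+\frac L\ell\Big(\beta+\max_{i\in[m]}V_i^*\Big).$$

The proof is in Appendix A.3. Like Naskar et al. (2026), it uses almost stationary points. We keep those points safe by taking them for log barriers.

Suppose that all constraints are active, so $V_i^*=0$ for $i\in[m]$. Part 2 gives $\beta\ge\nu_s$, and part 3 gives $V_0^*-V_0^{\theta_0}\le\beta(1+L/\ell)$. The bound that Ni and Kamgarpour prove for the output of LB-SGD contains the term
$$\beta\Big(1+m\big(4(1+\tfrac{4m}3)L/\ell\big)^m\Big),$$
which is larger. In this case the guarantee certifies no improvement over the starting policy. This covers every CMDP with a single constraint that binds.

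Part 1 shows that a different starting policy does not help. Take a finite CMDP with one active constraint, and suppose $\sigma_*=0$. Then $r_1=W-\gamma PW$ on the support of $d^*$ for some $W$. Every policy that uses only those state-action pairs has $V_1=\mathbb E_\rho W=0$, and one such policy is deterministic. Thus $\sigma_*>0$ unless a deterministic policy lies exactly on the constraint boundary.

### 4.2 Trade-off with the Fisher constant

When some constraints are slack, the floors above can vanish. The error can then be made small, but only by making $\mu_F$ small.

**Theorem 4.2.** *Let A1, A2, A4 and A5 hold, and let $G$ be a gap. Let $\tau\ge0$ be any constant for which (3) holds with $\pi=\pi_{\theta_0}$ and all $\pi'$ in the class. Then*
$$\beta\ \ge\ \min\{\nu_s,G_0\}\,\exp\!\big(-2-\tau^2D\kappa\big).$$

The proof is in Appendix A.4. For one state and a uniform start, the bound reads $\beta\ge e^{-2}\min\{\nu_s,G_0\}\,|\mathcal A|^{-\kappa}$. An unconstrained MDP with the hypotheses imposed on $\{V_0^\theta\ge b\}$, where $0\le b<V_0^{\theta_0}$, is the special case $r_1=r_0-(1-\gamma)b$.

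Now suppose that the CMDP is finite and that $d^*$ is its only optimal occupancy measure. There is then a constant $C_*\ge1$ with
$$\|d^\pi-d^*\|_1\le C_*(V_0^*-V_0^\pi)\quad\text{for all safe }\pi. \tag{4}$$
Indeed, it suffices to satisfy (4) at the finitely many vertices of the safe occupancy polytope.

**Theorem 4.3.** *Let the CMDP be finite, let $G$ be a gap, and put $\tau=2|\mathcal S|-1$.*

1. *If A1, A4 and A5 hold at a single parameter $\theta$, then*
$$\beta\ge G(\pi_\theta)\big(1-\tau\kappa\|d^\theta-d^*\|_1\big).$$
2. *If A1, A2, A4 and A5 hold and the optimal occupancy measure is unique, then*
$$\beta\ge\frac{\min\{\nu_s,G_0\}}{8\tau C_*H\,\kappa}.$$

The proof is in Appendix A.5. The optimal policy may randomize. Part 1 applies even if the hypotheses are assumed only on a compact set or only at the iterates of an algorithm. It says that at any such point within distance $1/(2\tau\kappa)$ of $d^*$, the gap is at most $2\beta$.

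Part 2 changes how the sample complexity should be read. Ni and Kamgarpour obtain accuracy of order $\eta/\mu_F+\beta$ from $\tilde O(\mu_F^{-1}\eta^{-6})$ samples, where $\eta$ is the barrier parameter. Hold the other constants fixed. Certifying accuracy $\varepsilon$ then requires $\mu_F=O(\varepsilon)$ and $\eta=O(\varepsilon^2)$, so their bound is at least of order $\varepsilon^{-13}$.

### 4.3 Classification of finite CMDPs

**Definition 4.4.** A finite CMDP is *enclosed* if every safe point of $\mathcal V$ lies in $\operatorname{ri}\mathcal V$.

The two-action example in the introduction is enclosed, but such problems are rare. In an enclosed CMDP every safe point of $\operatorname{aff}\mathcal V$ belongs to $\mathcal V$, since otherwise a safe segment would cross the relative boundary. So $m$ linear inequalities cut a nonempty bounded set out of $\operatorname{aff}\mathcal V$, which forces
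$$\dim\mathcal V\le m-1 .$$
For $m=1$, all policies therefore have the same values. Whenever $|\mathcal S|(|\mathcal A|-1)\ge m$, the tuples $(r_0,\dots,r_m)$ that give a feasible enclosed CMDP form a null set.

**Proposition 4.5.** *For every finite CMDP that is not enclosed, there is $\epsilon_0>0$ such that every parameterization satisfying A1, A2 and A4 has*
$$\sup_{\theta\in\Theta}\ \max_{i,s,a}|R_i^\theta(s,a)|\ge\epsilon_0 .$$

The proof is in Appendix A.6. Thus a class rich enough to fit the advantages at every state-action pair violates A4 for every $\mu_F>0$. We can now state the classification.

**Theorem 4.6.** *Fix a finite CMDP and a positive policy $\pi_0$ with $V_i^{\pi_0}>0$ for $i\in[m]$. Let $d^*$ have maximal support among the optimal occupancy measures. Consider parameterizations with $\pi_{\theta_0}=\pi_0$.*

1. *If the CMDP is enclosed, some parameterization with $d=m+1$ satisfies A1–A5 with $\varepsilon_{bias}=0$.*
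2. *If it is not enclosed, there are constants $c_1,C_1>0$, depending only on the CMDP, $\pi^*$ and $\pi_0$, such that A1, A4 and A5 imply $\beta\ge c_1e^{-C_1\kappa}$.*
3. *If it is not enclosed and the optimal occupancy measure is unique, the same assumptions imply $\beta\ge c_1/\kappa$.*

The proof is in Appendix A.7. The choice of $d^*$ matters only when $V^*\in\operatorname{ri}\mathcal V$. In that case the Lagrangian, which $\pi^*$ maximizes, is constant. So for *any* choice of $\pi^*$, zero transfer error forces $V_0+\sum_i\lambda_iV_i$ to take the same value at every policy.

## 5 Examples

The following examples have one constraint and satisfy all of A1–A5. In (a) and (b), the CMDP and the starting policy stay fixed as $\mu_F\to0$.

**Proposition 5.1.**

*(a) There is a CMDP with one state, four actions and a unique optimal policy that is not enclosed. For arbitrarily small $\mu_F$, it admits a parameterization with $M_g=2$ and $\sqrt{\varepsilon_{bias}}\le2e\,\mu_F$.*

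*(b) For every integer $N\ge1$ and every $k\ge1$, there is a CMDP with $N$ states, five actions and a gap. For every $\mu_F\le1/50$, it admits a parameterization with $M_g=1$, $\tau=N$, $D=k+\frac1{50}$ and*
$$\beta\le2e^N G_0\exp(-\tau^2k\kappa).$$

*(c) There is a CMDP with one state, a continuum of actions and a gap that admits a parameterization with $\varepsilon_{bias}=0$.*

The constructions are in Appendix B. Part (a) matches the rate in Theorem 4.3. Since $k/D\to1$ as $k\to\infty$, part (b) shows that the exponent $\tau^2D\kappa$ in Theorem 4.2 cannot be multiplied by any constant below one. Part (c) shows that finiteness of $D$ is needed.

The classes in (a) and (b) keep the Fisher information positive by circulating probability among actions of equal value. This motion contributes nothing to the reward.

## 6 Conclusion

Restricting Fisher non-degeneracy and bounded transfer error to the safe set makes them exactly compatible for enclosed CMDPs. For other finite CMDPs the error has a floor, or it decays only as the Fisher constant does.

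Our rates are sharp over classes of instances. We have not determined, for each individual CMDP with slack constraints, whether a floor or a decaying rate occurs. The floors use two-sided control of the residual, whereas convergence proofs need only one side. Safe exploration under one-sided conditions, such as those of Naskar et al. (2026), is therefore a natural next question.

## Appendix A Proofs

### A.1 Proof of Lemma 3.1

By A4, $(F^\theta)^\dagger=\varphi(F^\theta)$ for the continuous function $\varphi(x)=x/\max\{x,\mu_F\}^2$. Hence every $u_\pi$ is continuous and bounded on $\Theta^\circ$. Peano's theorem gives a maximal solution of $\dot\theta_t=u(\theta_t)$ in $\Theta^\circ$, defined on some interval $[0,T')$.

By (2), the derivative of $e^t(V_i^{\theta_t}-V_i^*)$ has absolute value at most $\beta e^t$. Integration gives the first estimate. Since $V_i^*\ge0$ for $i\in[m]$, it also gives
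$$V_i^{\theta_t}\ge e^{-t}\nu_s-\beta .$$
Suppose $T'<\log(\nu_s/\beta)$. The speed is bounded, so $\theta_t$ converges as $t\uparrow T'$. By the last inequality the limit lies in $\Theta^\circ$, which contradicts maximality.

For the second estimate, put $b=\mathbb E_{d^*}\psi_{\theta_t}$ and $F=F^{\theta_t}$. Since $u=F^\dagger b$ lies in the image of $F$,
$$\frac d{dt}\,\mathbb E_{d^*}\log\frac{\pi_{\theta_t}}{\pi_{\theta_0}}=b^\top F^\dagger b=u^\top Fu\ge\mu_F\|u\|^2 .$$
Thus $\int_0^t\|u\|^2\le D/\mu_F$. By Cauchy–Schwarz, the path has length at most $\sqrt{Dt/\mu_F}$. Multiplying by the score bound $M_g$ finishes the proof. ∎

### A.2 Proof of Lemma 3.3

Write $G(\pi)=\sum_{t\ge0}g_t$ with $g_t=\gamma^t\mathbb E_\pi\Delta(s_t,a_t)\ge0$. The likelihood ratio of $\pi'$ to $\pi$ on trajectories up to time $t$ is at least $e^{-(t+1)x}$. By Jensen's inequality,
$$G(\pi')\ge\sum_te^{-(t+1)x}g_t\ge e^{-\bar tx}G(\pi),\qquad \bar t=\frac{\sum_t(t+1)g_t}{G(\pi)}.$$
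Since $g_t\le2H\gamma^t$,
$$\bar t=\sum_{j\ge0}\frac{\sum_{t\ge j}g_t}{G(\pi)}\le\sum_{j\ge0}\min\Big\{1,\frac{2H^2\gamma^j}{G(\pi)}\Big\}\le\Big\lceil H\log\frac{2H^2}{G(\pi)}\Big\rceil+H .$$
This proves the first claim.

For finite CMDPs we use the entrywise perturbation bound for stationary distributions (cf. O'Cinneide, 1993). The state marginal of $d^\pi$ is the stationary distribution of the irreducible matrix $\gamma P_\pi+(1-\gamma)\mathbf 1\rho^\top$. By the Markov chain tree theorem (Anantharam and Tsoucas, 1989), its value at $s$ is proportional to a sum, over spanning trees rooted at $s$, of products of $|\mathcal S|-1$ entries.

Replacing $\pi$ by $\pi'$ multiplies each entry by a factor in $[e^{-x},e^x]$. After normalization, each state probability is multiplied by at least $e^{-2(|\mathcal S|-1)x}$. Hence $d^{\pi'}\ge e^{-(2|\mathcal S|-1)x}d^\pi$, and (3) follows because $\Delta\ge0$. ∎

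### A.3 Proof of Theorem 4.1

We use the following form of the principle of Ekeland (1974). Let $f$ be continuously differentiable and bounded above on an open set $U\subseteq\mathbb R^d$, and let $f$ tend to $-\infty$ at every boundary point. For each $\theta\in U$ and $\delta>0$, there is $\theta'\in U$ with
$$f(\theta')\ge f(\theta),\qquad\|\nabla f(\theta')\|\le\delta. \tag{5}$$
Indeed, $f(\cdot)-\delta\|\cdot-\theta\|$ attains its maximum on $U$, and a maximizer has both properties.

*Part 1.* Apply (5) to $f=\sum_{i\in[m]}\log V_i$ on $\Theta^\circ$. Let $c$ be the probability vector on $[m]$ proportional to $1/V_i^{\theta'}$. Since $V_i^{\theta'}\le H$, we get $\|\nabla V_c^{\theta'}\|\le H\delta$. By A5 and the triangle inequality,
$$\|A_c^{\theta'}\|_{L^2(d^*)}\le\sqrt{\varepsilon_{bias}}+M_g\delta/\mu_F .$$
The advantage $A_c^{\theta'}$ has the form $r_c+\gamma PW-W$, so the left side is at least $\sigma_*$. Let $\delta\to0$.

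*Part 2.* We may assume that the minimum is positive. Take $0\le b<\min_i(V_i^\theta-V_i^*)$. Let $U\subseteq\Theta^\circ$ be the set where $V_i-V_i^*>b$ for all $i\in[m]$, and apply (5) to $f=\sum_{i\in[m]}\log(V_i-V_i^*-b)$.

As in part 1, this gives $\theta'\in U$ and a probability vector $c$ with $\|\nabla V_c^{\theta'}\|\le H\delta$. By (2),
$$b<V_c^{\theta'}-V_c^*\le\beta+H\delta M_g/\mu_F .$$
Let $\delta\to0$, and then let $b$ increase to the minimum.

*Part 3.* Apply (5) with $\delta=\eta$ to the log barrier with the reward reversed,
$$f=-V_0+\eta\sum_{i\in[m]}\log V_i .$$
With $\lambda_i=\eta/V_i^{\theta'}$, we obtain $\nabla V_0^{\theta'}=\sum_i\lambda_i\nabla V_i^{\theta'}+e$, where $\|e\|\le\eta$.

Constraints with $V_i^{\theta'}>\nu_{emf}$ have $\lambda_i\le\eta/\nu_{emf}$. Taking the inner product with $s_{\theta'}$ shows that the remaining multipliers sum to at most $(L+\eta+mL\eta/\nu_{emf})/\ell$. Hence $\sum_i\lambda_i\le L/\ell+O(\eta)$.

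Now apply (2), first to $V_0$ and then to each $V_i$:
$$V_0^*-V_0^{\theta'}\le\beta+\sum_i\lambda_i\big(V_i^*-V_i^{\theta'}+\beta\big)+\frac{\eta M_g}{\mu_F}\le\beta+\frac L\ell\Big(\beta+\max_iV_i^*\Big)+O(\eta).$$
Finally, $f(\theta')\ge f(\theta)$ gives $V_0^{\theta'}\le V_0^\theta+\eta\sum_i\log(H/V_i^\theta)$. Let $\eta\to0$. ∎

### A.4 Proof of Theorem 4.2

Assume $D<\infty$, and put $t=\tau^2D\kappa+2$. If $\beta\ge\nu_se^{-t}$, there is nothing to prove. Otherwise the flow of Lemma 3.1 exists up to time $t$. Note that
$$\tau\sqrt{\kappa Dt}=\sqrt{t(t-2)}\le t-1 .$$
Lemma 3.1, inequality (3) and $\|c\|_1=1$ give
$$e^{1-t}G_0\le G(\pi_{\theta_t})\le e^{-t}G_0+\beta .$$
Hence $\beta\ge(e-1)e^{-t}G_0\ge e^{-t}G_0$. ∎

### A.5 Proof of Theorem 4.3

*Part 1.* Since $\mathbb E_{d^\theta}\psi_\theta=0$, we have $\|u(\theta)\|\le M_g\|d^\theta-d^*\|_1/\mu_F$. Applying Lemma 3.3 to $\theta$ and to parameters tending to $\theta$ gives $\|\nabla G\|\le\tau M_gG$. By (2),
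$$G-\beta\le|\langle\nabla G,u\rangle|\le\tau\kappa\|d^\theta-d^*\|_1\,G .$$

*Part 2.* Put $\zeta=\min\{\nu_s,G_0\}\le H$. We may assume $\beta<\zeta/3$. For $x\in(3\beta/\zeta,1]$, run the flow of Lemma 3.1 to time $t=\log(1/x)$. Then
$$G(\pi_{\theta_t})\ge xG_0-\beta>2\beta,\qquad V_0^*-V_0^{\theta_t}\le xH+\beta .$$
Part 1 and (4) give
$$\frac1{2\tau\kappa}\le\|d^{\theta_t}-d^*\|_1\le C_*(xH+\beta).$$
Letting $x\downarrow3\beta/\zeta$ yields $1/(2\tau\kappa)\le4C_*H\beta/\zeta$. ∎

### A.6 Proof of Proposition 4.5

We first record that in a finite CMDP,
$$\pi>0\ \Longrightarrow\ V^\pi\in\operatorname{ri}\mathcal V. \tag{6}$$
Indeed, suppose that a positive policy $\pi$ maximizes $V_c$. The function $\Delta\ge0$ of Section 3.2 then has mean zero under $d^\pi>0$. So $\Delta\equiv0$, and $V_c$ is constant on $\mathcal V$. Thus no proper supporting hyperplane passes through $V^\pi$.

Let $\mathcal E$ be the linear space parallel to $\operatorname{aff}\mathcal V$. Choose policies $\pi_1,\dots,\pi_n$ such that the vectors $v_j=V^{\pi_j}-V^*$ form a basis of $\mathcal E$. Let $J_\theta:\mathbb R^d\to\mathcal E$ be the Jacobian of $V^\theta$, and define a linear map $U_\theta:\mathcal E\to\mathbb R^d$ by
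$$U_\theta v_j=u_{\pi_j}(\theta)-u(\theta).$$

Suppose that all residuals on $\Theta$ are bounded in absolute value by $\epsilon_0$. By (1), $\|J_\theta U_\theta v_j-v_j\|_\infty\le2H\epsilon_0$. Choose $\epsilon_0$, depending only on $H$ and the basis, so that this forces $\|J_\theta U_\theta-I\|\le1/2$.

Take any safe $v\in\mathcal V$. The vector field
$$U_\theta(J_\theta U_\theta)^{-1}(v-V^{\theta_0})$$
is continuous and bounded on $\Theta^\circ$. Along a solution starting at $\theta_0$, we have $V^{\theta_t}=(1-t)V^{\theta_0}+tv$, which is strictly safe for $t<1$. As in Appendix A.1, the solution exists on $[0,1)$ and converges to some $\theta_1$.

Then $V^{\theta_1}=v$ and $\pi_{\theta_1}>0$, so $v\in\operatorname{ri}\mathcal V$ by (6). The CMDP is therefore enclosed, a contradiction. ∎

### A.7 Proof of Theorem 4.6

Take $\nu_s=\min_{i\in[m]}V_i^{\pi_0}$ and $D=\log(1/\min\pi_0)$.

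*Parts 2 and 3.* Suppose first that $V^*\notin\operatorname{ri}\mathcal V$. Then $\pi^*$ maximizes some $V_c$ with $\|c\|_1=1$ that is not constant on $\mathcal V$. By (6), $\pi_0$ does not maximize it. So $V_c^*-V_c$ is a gap, and Theorems 4.2 and 4.3 apply with $\tau=2|\mathcal S|-1$.

Suppose instead that $V^*\in\operatorname{ri}\mathcal V$. Then $V^*=(1-\epsilon)v+\epsilon V^{\pi_0}$ for some $v\in\mathcal V$ and $\epsilon\in(0,1)$. The corresponding mixture of occupancy measures is optimal and positive, so $d^*>0$ by maximality. Now A5 gives $|R_i^\theta|\le\sqrt{\varepsilon_{bias}/\min d^*}$, and Proposition 4.5 yields $\beta\ge H\epsilon_0\sqrt{\min d^*}$. Since $\kappa\ge1$, both claims follow.

*Part 1.* We use the maximum causal entropy family (Ziebart et al., 2010) with features $r_0,\dots,r_m$. For $\theta\in\mathbb R^{m+1}$, let $W_\theta$ be the unique solution of
$$W(s)=\log\sum_a\pi_0(a|s)\exp\big(r_\theta(s,a)+\gamma PW(s,a)\big),$$
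and set
$$\pi_\theta=\pi_0\exp(r_\theta+\gamma PW_\theta-W_\theta),\qquad\theta_0=0 .$$
The right side of the fixed-point equation is a $\gamma$-contraction, with derivative $\gamma P_{\pi_\theta}$ at the solution. So $W_\theta$ exists, and it is smooth by the implicit function theorem. Also $W_0=0$, so $\pi_{\theta_0}=\pi_0$.

**Transfer error.** Differentiating the equation shows that $\partial_{\theta_i}W_\theta$ solves the Bellman equation of $\pi_\theta$ for $r_i$. Hence $\psi_\theta=(A_0^\theta,\dots,A_m^\theta)$. The policy gradient theorem gives $\nabla V_i^\theta=HF^\theta e_i$, where $e_i$ is the $i$th coordinate vector. Since $d^\theta>0$, every $\psi_\theta(s,a)$ lies in the image of $F^\theta$. Therefore
$$R_i^\theta=A_i^\theta-\psi_\theta^\top(F^\theta)^\dagger F^\theta e_i=0 .$$

**Constant kernel.** We have $c\in\ker F^\theta$ if and only if $A_c^\theta\equiv0$. In that case $V_c$ is constant by the performance difference lemma. Conversely, suppose that $V_c$ is constant. Apply the same lemma to the policy that mixes $\pi_\theta(\cdot|s)$ equally with the action $a$ at one state $s$. This gives $A_c^\theta(s,a)=0$. So $\ker F^\theta=\mathcal E^\perp$ for every $\theta$, and $\pi_\theta$ is invariant under translations by $\mathcal E^\perp$.

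**Compactness.** For every policy $\pi$, telescoping gives
$$H\,\mathbb E_{d^\pi}\log(\pi_\theta/\pi_0)=\langle\theta,V^\pi\rangle-\mathbb E_\rho W_\theta .$$
The left side is at most $HD$, and it is nonnegative for $\pi=\pi_\theta$. Hence $\langle\theta,V^\pi-V^\theta\rangle\le HD$ for all $\pi$.

The safe part of $\mathcal V$ is a compact subset of $\operatorname{ri}\mathcal V$. So there is $\varrho>0$ such that $V^\theta+\varrho\,\theta/\|\theta\|\in\mathcal V$ for all nonzero $\theta\in\Theta\cap\mathcal E$. It follows that $\|\theta\|\le HD/\varrho$, and $\Theta\cap\mathcal E$ is compact. Together with the constant kernel, this proves A1 and A4.

**Constraint qualification.** The vector $y_\theta=(HF^\theta)^\dagger(V^{\pi_0}-V^\theta)$ is bounded on $\Theta$. For each $i\in[m]$ with $V_i^\theta\le\nu_s/2$, it satisfies
$$\langle\nabla V_i^\theta,y_\theta\rangle=V_i^{\pi_0}-V_i^\theta\ge\nu_s/2 .$$
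Normalizing $y_\theta$ proves A3 with $\nu_{emf}=\nu_s/2$. If there is no such $i$, any unit vector will do. ∎

## Appendix B Proof of Proposition 5.1

### B.1 A common construction

The states are $0,\dots,N-1$, and the process starts at $0$. Each action is either good or bad. A good action leads to state $0$, and a bad action leads from $s$ to $\min\{s+1,N-1\}$. The reward is $0$ for a bad action in state $N-1$, and $1$ otherwise. The policy $\pi^*$ always plays a designated good action $a^*$, so $d^*$ is the point mass at $(0,a^*)$.

Our policies do not depend on the state. If bad actions have total probability $q$, the lost reward is
$$g=H-V_0=\gamma^{N-1}Hq^N .$$
The function $H-V_0$ is a gap, with $\Delta=1-r_0$. Put $q_0=1/(100N)$ and $r_1=r_0-1+\gamma^{N-1}(2q_0)^N$. Such a policy is then safe exactly when $q\le2q_0$. The safe policy $\pi^*$ maximizes the nonconstant function $V_0$, so the finite instances are not enclosed.

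Fix $T\ge1$. Let $\omega(\theta)$ be smooth and nondecreasing, equal to $0$ for $\theta\le T$ and to $\pi/2$ for $\theta\ge T+1$. With $\theta_0=0$, define $h$ and $q$ by
$$h(0)=0,\qquad h'=\cos\omega,\qquad\frac q{1-q}=\frac{q_0}{1-q_0}e^{-h}.$$

Let $x_\theta$ and $y_\theta$ be the conditional laws on the good and bad actions, with Fisher informations $I_x$ and $I_y$. Put $\xi=\partial_\theta\log x_\theta(a^*)$. The score is $qh'+\partial_\theta\log x_\theta$ on good actions and $-(1-q)h'+\partial_\theta\log y_\theta$ on bad actions. Therefore
$$F=q(1-q)h'^2+(1-q)I_x+qI_y .$$
Moreover $V_0'=V_1'=Ng(1-q)h'$, and the performance difference lemma gives $A_i^\theta(0,a^*)=g/H$. So for $i=0,1$,
$$H\,R_i^\theta(0,a^*)=g\Big(1-\frac{N(1-q)h'(qh'+\xi)}{F}\Big). \tag{7}$$

Take $\nu_{emf}=\nu_s=V_1^{\theta_0}$. A safe parameter with $V_1\le\nu_s$ has $\theta\le0$, where $V_1'>G_0/2$. This verifies A2 and A3.

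To circulate probability among three actions, we use
$$z_j(\phi)=\tfrac2{27}\Big(2+\cos\big(\tfrac32\phi+\tfrac{2\pi j}3\big)\Big)^2,\qquad j=1,2,3 .$$
These numbers sum to one. Their Fisher information is $4\sum_j(\partial_\phi\sqrt{z_j})^2=1$, and $|\partial_\phi\log z_j|\le\sqrt3$. In (a) and (b), the safe set is a closed half-line and the policy is periodic for $\theta\ge T+1$. Hence $M_h$ is finite.

### B.2 Part (a)

Take $N=1$, with $a^*$ as the only good action and three bad actions. Let $y_\theta=z(\phi)$, where $\phi(0)=0$ and $\phi'=\sin\omega$. The score is bounded by $\cos\omega+\sqrt3\sin\omega\le2$. On the safe set,
$$F=q(1-q)\cos^2\omega+q\sin^2\omega\ge q/2 .$$
So we may take $\mu_F=q(T+1)/2$, which tends to zero as $T\to\infty$.

By (7), the residual is $q^2\sin^2\omega/F$. It vanishes for $\theta\le T$ and is at most $q(T)$ afterwards. Since $(\log q)'\ge-1$, we have $q(T)\le e\,q(T+1)=2e\mu_F$. ∎

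### B.3 Part (b)

Take one bad action and four good actions. Write $\mu=\mu_F$ and set $T=Nk/\mu-1$. Give $a^*$ the conditional probability
$$p=\tfrac12\exp(-k+\mu h/N)\le\tfrac12,$$
and give the other three good actions the conditional probabilities $(1-p)z_j(\phi)$. Then
$$\xi=\frac{\mu h'}N,\qquad I_x=\frac{p\,\xi^2}{1-p}+(1-p)\phi'^2 .$$
The first term of $I_x$ is at most $\mu^2<\mu$. We can therefore choose a smooth $\phi$, with $\phi(0)=0$ and $\phi'>0$, such that
$$I_x=\mu(2-h'^2)+(N-1)q\,h'^2 .$$

With this choice,
$$F=(1-q)\big[(Nq+\mu)h'^2+2\mu(1-h'^2)\big].$$
On the safe set, $(1-q)(q+\mu)\ge\mu$ and $2(1-q)\ge1$, so $F\ge\mu$. There we also have $Nq\le1/50$ and $I_x\le3/50$. Every good action has score at most $q+\mu+\sqrt{6I_x}<1$ in absolute value, and the bad action has score at most $1$ in absolute value. Hence $M_g=1$ and $\kappa=1/\mu$.

The numerator in (7) equals $(1-q)(Nq+\mu)h'^2$. The bracket in (7) therefore lies in $[0,1]$ and vanishes for $\theta\le T$. Consequently,
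$$\beta\le g(T)\le G_0(1-q_0)^{-N}e^{-NT}\le2e^NG_0\,e^{-N^2k/\mu}.$$

The gap is proportional to the $N$th power of the probability of the bad action, so (3) holds within the class with $\tau=N$. Finally, $\pi_\theta(a^*)\le\frac12$ and $\pi_{\theta_0}(a^*)=\frac12(1-q_0)e^{-k}$, so $D=k+\frac1{50}$ is admissible. ∎

### B.4 Part (c)

Take $N=1$, $h(\theta)=\theta$ and one bad action. Let the good actions be the real numbers, with $a^*=0$, and let $x_\theta$ be the centered Cauchy density of scale $e^{-2\theta}$. Its score is
$$\partial_\theta\log x_\theta(a)=2\cos\big(2\arctan(e^{2\theta}a)\big).$$
This function and its derivative in $\theta$ are bounded. The arctangent is uniformly distributed under $x_\theta$, so $I_x=2$. Also $\xi=2$. Thus $F=(1-q)(q+2)\ge1$ on the safe set, and (7) vanishes identically. ∎
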